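\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Cellular Automata, Many-Valued Logic, and a Staircase Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhang and B\"olcskei proved that the transition function of every cellular automaton is expressed by a formula of rational {\L}ukasiewicz logic and is computed exactly by a ReLU network. We derive this theorem from one identity whose proof is a single sentence. Write the identity map as a staircase of unit ramps, and shift the $j$-th ramp by the $j$-th entry of the rule table. At each integer, the staircase then rises by exactly the corresponding entry. The resulting expression can be read both as a network with one hidden layer and as a logical formula. Its weights are integers that do not depend on the rule. The proof uses no McNaughton theorem, triangulation, normal form theorem, or system of linear equations. We also include short proofs that recurrent networks reproduce the evolution of one-dimensional automata and that a formula can be recovered from every network with rational parameters.
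\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A cellular automaton\footnote{``CA'' stands for either ``cellular automaton'' or ``cellular automata''.} (CA) updates the cells of a lattice by consulting a finite table. With two states, this is a truth table, and it can be written as a Boolean formula or wired as a circuit. With more states, one may ask which formulae and which circuits take over these roles.

Zhang and B\"olcskei \cite{ZB} answered this question with a universal representation theorem. Whatever the dimension, the neighborhood, and the number of states, the transition function is given by a term of divisible many-valued (DMV) logic \cite[Proposition~2.4]{ZB} and by a ReLU\footnote{ReLU abbreviates ``rectified linear unit''.} network \cite[Theorem~3.6]{ZB}. They showed further that the network can be chosen to map the unit cube into $[0,1]$, with integer weights and with biases that are multiples of the spacing between states \cite[Lemmata~4.1 and~4.2]{ZB}.

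In this paper, we obtain all of these conclusions from one explicit expression. The idea is to add the table entries to the biases of a fixed network. No entry is ever multiplied with a neuron output, so the weights remain integers and the only operations that occur are those of {\L}ukasiewicz logic, up to a change of scale. Our proofs rely on no outside results.

\textit{Notation:} We write $\mathbb{N}=\{1,2,\ldots\}$, $\mathbb{N}_0=\mathbb{N}\cup\{0\}$, and $\mathbb{Q}_k=\{b/(k-1):b\in\mathbb{Z}\}$. The ReLU function is $\rho(s)=\max\{0,s\}$, and the unit ramp is
\begin{equation}\label{eq:sigma}
\sigma(s)=\min\{1,\rho(s)\}=\rho(s)-\rho(s-1),\qquad s\in\mathbb{R}.
\end{equation}

\subsection{Cellular automata}
We work in the setting of \cite{ZB}.

\begin{defn}[Cellular automaton]\label{defn:CA}
A CA of dimension $d\in\mathbb{N}$, with $k\geq 2$ states and neighborhood size $n\in\mathbb{N}$, is specified by
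\begin{enumerate}
\item the state set $K=\{0,\frac{1}{k-1},\ldots,\frac{k-2}{k-1},1\}$,
\item a neighborhood $\mathcal{E}=\{0,z_1,\ldots,z_{n-1}\}\subset\mathbb{Z}^d$,
\item a transition function $f:K^n\to K$.
\end{enumerate}
In one time step, a configuration $c:\mathbb{Z}^d\to K$ becomes $F(c)$, where
\[
F(c)[z]=f(c[z],c[z+z_1],\ldots,c[z+z_{n-1}]).
\]
\end{defn}

We number the $N:=k^n$ rows of the rule table in base $k$, as in Wolfram's scheme \cite{Wolfram}. The \emph{address} of $x\in\mathbb{R}^n$ is
\begin{equation}\label{eq:address}
t(x):=\sum_{i=1}^{n}(k-1)k^{n-i}x_i .
\end{equation}
For $x\in K^n$, this is the integer with base-$k$ digits $(k-1)x_1,\ldots,(k-1)x_n$. Thus $t$ maps $K^n$ bijectively onto $\{0,\ldots,N-1\}$, and it maps $[0,1]^n$ onto $[0,N-1]$. We write $f_j$ for the value of $f$ at the point of $K^n$ with address $j$.

\subsection{A four-state example}
The mechanism is already visible for $n=1$ and $k=4$, where $t=3x$. Take the table $(f_0,f_1,f_2,f_3)=(0,\frac13,1,0)$, which serves in \cite[Example~2.3]{ZB} to motivate the rational McNaughton theorem. On $[0,3]$, the ramps $\sigma(t),\sigma(t-1),\sigma(t-2),\sigma(t-3)$ add up to $t$. Moving the $j$-th ramp to the left by $f_j$ gives the following values.

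\begin{center}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$t$ & $\sigma(t+0)$ & $\sigma(t-1+1/3)$ & $\sigma(t-2+1)$ & $\sigma(t-3+0)$ & sum\\ \hline
$0$ & $\mathbf{0}$ & $0$ & $0$ & $0$ & $0+0$\\
$1$ & $1$ & $\mathbf{1/3}$ & $0$ & $0$ & $1+1/3$\\
$2$ & $1$ & $1$ & $\mathbf{1}$ & $0$ & $2+1$\\
$3$ & $1$ & $1$ & $1$ & $\mathbf{0}$ & $3+0$\\ \hline
\end{tabular}
\medskip
\end{center}

The rule table appears on the diagonal, with ones below it and zeros above it. Subtracting $t$ from the sum leaves $f_t$. The general case is no different.

\subsection{Previous work}
The proof in \cite{ZB} extends $f$ to a piecewise linear function, applies the rational McNaughton theorem to get a term, and builds a network from the term one connective at a time. Integer weights come from a second construction, which triangulates the cube and uses the max--min representation of piecewise linear functions.

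Each half of the theorem also follows from older and shorter arguments. On the logical side, one constructs an indicator formula for each truth value, as Rosser and Turquette \cite{RT} do, and assembles these into a disjunctive normal form in the manner of Post \cite{Post}. In particular, by a theorem of Evans and Schwartz \cite{ES}, $k$-valued {\L}ukasiewicz logic with the constant $1/(k-1)$ expresses every map $K^n\to K$. On the network side, one projects the data injectively to a line and interpolates there, either by solving a triangular linear system \cite[Theorem~1]{ZBHRV} or by writing down the piecewise linear interpolant; see \cite[Section~3.5]{DHP}. Gilpin \cite{Gilpin} gave ReLU networks for arbitrary CA, based on template matching and on tree search.

These are the simplest earlier proofs known to us. We keep the projection to a line, in the form \eqref{eq:address}, and replace the interpolation step by counting the ones in a row. For the bare existence of a network the saving is modest, as the classical argument is itself only a few lines long. The larger saving concerns the theorem as a whole. The integer weights can be seen directly in our expression, and the same expression is the logical formula. There is thus no separate normal form to build and no induction to translate terms into networks.

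Two earlier ideas are close to ours. The unshifted decomposition $t=\sum_j\sigma(t-j)$ underlies Mundici's good sequences \cite[Chapter~2]{CDM} and is used in \cite[Lemma~4.3]{ZB} to change activation functions. Yun, Sra, and Jadbabaie \cite[Theorem~3.1]{YSJ} memorize data by letting one clipped neuron carry the label while the others in its layer saturate; their network has two hidden layers, and its weights are found from linear systems. Our contribution is to shift the ramps by the table entries and to read the result as both a network and a term. We are not aware of an earlier use of this identity, although it is elementary enough to have been noticed before.

The two supplementary results use known ideas. The shift register in Theorem~\ref{thm:RNN} is that of \cite{ZB}, which follows \cite{HGB}. The statement of Proposition~\ref{prop:extract} is known, see \cite{ADG}, \cite{ZB2}. Its proof scales activations into $[0,1]$, a device employed for related logics by Heiman, Kuusisto, and Turunen \cite{HKT} and by Preto and Finger \cite{PF}.

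\subsection{Outline of the paper}
Section~\ref{sec:main} contains the complete proof of the representation theorem. Section~\ref{sec:RNN} passes from the transition function to the evolution of configurations. Section~\ref{sec:extract} recovers a formula from a network that was obtained in some other way, for instance by training.

\section{Transition functions as networks and as formulae}\label{sec:main}

\subsection{DMV terms and ReLU networks}
We first fix the two languages in which $f$ is to be written. The logical one is rational {\L}ukasiewicz logic \cite{Gerla}.

\begin{defn}[DMV term]\label{defn:term}
A DMV term is an expression formed from $0$ and the variables $x_1,\ldots,x_n$ by means of a binary symbol $\oplus$ and unary symbols $\lnot$ and $\delta_q$, $q\in\mathbb{N}$. Its term function $[0,1]^n\to[0,1]$ is computed with the rules
\[
a\oplus b=\min\{1,a+b\},\qquad \lnot a=1-a,\qquad \delta_q a=a/q .
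\]
\end{defn}

We abbreviate $\lnot 0$ by $1$ and $\lnot(\lnot a\oplus b)$ by $a\ominus b$. For $m\in\mathbb{N}_0$, we write $m\bullet a$ for the $\oplus$-sum of $m$ copies of $a$, an empty sum being $0$. Then
\[
a\ominus b=\rho(a-b),\qquad \bigoplus_i a_i=\min\Bigl\{1,\sum_i a_i\Bigr\},\qquad m\bullet a=\min\{1,ma\}.
\]
Inside a term, a rational number $p/q\in[0,1]$ stands for $p\bullet\delta_q1$.

\begin{defn}[ReLU network]\label{defn:net}
A ReLU network with $L\in\mathbb{N}$ layers is a composition $W_L\circ\rho\circ\cdots\circ\rho\circ W_1$ of affine maps $W_\ell(x)=A_\ell x+b_\ell$, with $\rho$ applied to each coordinate between consecutive maps. The entries of the $A_\ell$ are its weights, and those of the $b_\ell$ are its biases.
\end{defn}

\subsection{The staircase identity and CA}
The pattern in the four-state example is the following identity.

\begin{lem}[Staircase identity]\label{lem:stair}
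Let $f_0,\ldots,f_{N-1}\in[0,1]$. For every $t\in\{0,\ldots,N-1\}$,
\[
\sum_{j=0}^{N-1}\sigma(t-j+f_j)=t+f_t .
\]
\end{lem}

\begin{proof}
The $t$ summands with $j<t$ equal $1$, the summand with $j=t$ equals $f_t$, and the summands with $j>t$ equal $0$.
\end{proof}

Solving the identity for $f_t$ gives the representation theorem.

\begin{thm}\label{thm:main}
Let $f:K^n\to K$ be the transition function of a CA of any dimension, with $k\geq2$ states and neighborhood size $n\in\mathbb{N}$. Define
\begin{equation}\label{eq:Phi}
\Phi(x):=\sum_{j=0}^{N-1}\sigma\bigl(t(x)-j+f_j\bigr)-\rho\bigl(t(x)\bigr),\qquad x\in\mathbb{R}^n .
\end{equation}
Then
\begin{enumerate}
\item $\Phi=f$ on $K^n$;
\item $\Phi$ is a two-layer ReLU network, with integer weights that do not depend on $f$ and with biases in $\mathbb{Q}_k$;
\item $\Phi$ maps $[0,1]^n$ into $[0,1]$ and coincides there with the term function of a DMV term.
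\end{enumerate}
\end{thm}

\begin{proof}
(1) For $x\in K^n$, Lemma~\ref{lem:stair} gives $\Phi(x)=f_{t(x)}=f(x)$.

(2) By \eqref{eq:sigma}, $\Phi$ is a sum, with signs $\pm1$, of the neurons $\rho(t(x)-j+f_j)$, $\rho(t(x)-j+f_j-1)$, and $\rho(t(x))$. The linear form $t$ has integer coefficients, and $f_j\in\mathbb{Q}_k$.

(3) Let $x\in[0,1]^n$ and $t=t(x)\in[0,N-1]$. As $\sigma(t-j)$ is the length of $[0,t]\cap[j,j+1]$, we have $t=\sum_{j=0}^{N-1}\sigma(t-j)$, and hence
\begin{equation}\label{eq:brackets}
\Phi(x)=\sum_{j=0}^{N-1}\bigl[\sigma(t-j+f_j)-\sigma(t-j)\bigr].
\end{equation}
The $j$-th bracket lies between $0$ and $\sigma(t-j+1)-\sigma(t-j)$, and these upper bounds telescope to $1$. So $\Phi(x)\in[0,1]$, and the sum and the differences in \eqref{eq:brackets} may be read as $\oplus$ and $\ominus$. It remains to write the ramps as terms. For rational $b\in[1-N,1]$, put
\[
u:=\delta_N1\oplus\bigoplus_{i=1}^{n}\Bigl((k-1)k^{n-i}\bullet\delta_Nx_i\Bigr),
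\qquad
s_b:=N\bullet\Bigl(u\ominus\frac{1-b}{N}\Bigr).
\]
The value of $u$ is $(1+t)/N$, because this number is at most $1$. The value of $s_b$ is therefore $\min\{1,\rho(t+b)\}=\sigma(t+b)$, and the required term is
\[
\tau:=\bigoplus_{j=0}^{N-1}\bigl(s_{f_j-j}\ominus s_{-j}\bigr).\qedhere
\]
\end{proof}

\begin{rem}
Parts (1) and (2) alone give \cite[Theorem~3.6]{ZB}, with one hidden layer of $2k^n+1$ neurons. Parts (1) and (3) give \cite[Proposition~2.4]{ZB}. The interpolation result \cite[Lemma~4.1]{ZB} is included as well: $\Phi$ is continuous, and for each set of active neurons it reduces to an affine function with integer coefficients and constant term in $\mathbb{Q}_k$. In general, $\Phi$ differs from the simplex interpolant constructed in \cite{ZB}, but none of these statements requires that particular interpolant.
\end{rem}

\section{Two-layer recurrent networks reproduce CA evolution}\label{sec:RNN}

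To compute $F(c)$ in dimension one, a network can scan the configuration $c$ while remembering the last $n-1$ cells.

\begin{defn}[Recurrent network]\label{defn:RNN}
A ReLU network $\Psi:\mathbb{R}^{m+1}\to\mathbb{R}^{m+1}$ defines a recurrent network, which relates inputs $x[z]\in\mathbb{R}$, outputs $y[z]\in\mathbb{R}$, and hidden states $h[z]\in\mathbb{R}^m$ by
\begin{equation}\label{eq:rec}
(y[z],h[z])=\Psi(x[z],h[z-1]).
\end{equation}
For inputs indexed by $\mathbb{N}_0$, the recursion starts from $h[-1]=0$. For inputs indexed by $\mathbb{Z}$, we say that $x$ is mapped to $y$ if \eqref{eq:rec} has exactly one solution on $\mathbb{Z}$ and $y$ is its output component.
\end{defn}

The next result is \cite[Theorem~3.7]{ZB}, with a bound on the depth added.

\begin{thm}\label{thm:RNN}
For every one-dimensional CA with neighborhood $\{0,-1,\ldots,-n+1\}$, $n\geq2$, there is a two-layer ReLU network $\Psi:\mathbb{R}^n\to\mathbb{R}^n$ whose recurrent network maps each configuration $c:\mathbb{Z}\to K$ to $F(c)$.
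\end{thm}

\begin{proof}
Add $n-1$ neurons to the hidden layer of \eqref{eq:Phi} to form
\[
\Psi(v):=\bigl(\Phi(v),\rho(v_1),\ldots,\rho(v_{n-1})\bigr).
\]
With input $c$, the equations for the hidden state read $h_1[z]=\rho(c[z])$ and $h_i[z]=\rho(h_{i-1}[z-1])$ for $2\leq i\leq n-1$. Since $c\geq0$, solving them in order of increasing $i$ gives the unique solution $h_i[z]=c[z-i+1]$. By Theorem~\ref{thm:main},
\[
y[z]=\Phi(c[z],c[z-1],\ldots,c[z-n+1])=F(c)[z].\qedhere
\]
\end{proof}

\begin{rem}
Inputs indexed by $\mathbb{N}_0$ correspond to configurations with $c[z]=0$ for $z<0$, for which $h[-1]=0$. As in \cite{ZB}, any other one-dimensional neighborhood is handled by enlarging it to an interval and shifting the index.
\end{rem}

\section{Recovery of CA logic from given networks}\label{sec:extract}

The network \eqref{eq:Phi} can be filled in directly from evolution traces. If a neighborhood with address $j$ is seen to produce the state $a$, the $j$-th ramp receives the bias $a-j$. Once every neighborhood has occurred, both the network and its term are known.

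A network found by training need not have this form. Zhang and B\"olcskei \cite[Section~4.3]{ZB} recover a term by splitting each neuron into ramps and then lowering the weights of each ramp one unit at a time. The change of scale in the proof of Theorem~\ref{thm:main} replaces both steps.

\begin{prop}\label{prop:extract}
Let $\Theta:\mathbb{R}^n\to\mathbb{R}$ be a ReLU network of any depth with rational weights and biases. There is a DMV term whose term function equals $\sigma\circ\Theta$ on $[0,1]^n$. In particular, this term function equals $\Theta$ if $\Theta$ maps $[0,1]^n$ into $[0,1]$, and it agrees with $f$ on $K^n$ if $\Theta$ does.
\end{prop}

\begin{proof}
By a node we mean one of the following nonnegative functions on $[0,1]^n$, taken in this order: the constant $1$, the inputs $x_i$, the outputs of the hidden neurons layer by layer, and $\rho\circ\Theta$. Separating coefficients by sign, we write each node after the inputs as $v=\rho(P-Q)$, where $P$ and $Q$ are possibly empty sums of positive rational multiples of earlier nodes. Choose $M\in\mathbb{N}$ that bounds all these finitely many continuous functions $P$ and $Q$ on $[0,1]^n$.

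We show by induction that $v/M$ is a term function for every node $v$. For the constant and the inputs, apply $\delta_M$. Now let $v=\rho(P-Q)$, with $P=\sum_i(p_i/q_i)w_i$ for earlier nodes $w_i$ and $p_i,q_i\in\mathbb{N}$. Since $P/M\leq1$, no truncation occurs in
\[
P/M=\bigoplus_i\,p_i\bullet\delta_{q_i}(w_i/M).
\]
Hence $P/M$ is a term function, as are $Q/M$ and $v/M=(P/M)\ominus(Q/M)$. For the last node $v=\rho\circ\Theta$, we get $M\bullet(v/M)=\min\{1,v\}=\sigma\circ\Theta$.
\end{proof}

\begin{rem}
Our terms apply the division symbols $\delta_q$ to variables, as the definition of a DMV term permits. The algorithm of \cite{ZB} for integer weights produces terms that divide only constants. We do not claim this additional syntactic property, which is not part of the representation theorem.
\end{rem}

\end{document}
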